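# THE FRONT-DOOR CRITERION FROM THREE SETS OF ANCESTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of Pearl's front-door theorem. The setting is any finite acyclic causal network with independent disturbances. The treatment, the mediator and the outcome are discrete, each may be a set of variables, and the usual positivity condition is assumed. All other variables may be latent, with arbitrary domains.

We first show that the front-door conditions keep the disturbances that drive the mediator apart from those that drive the treatment and the outcome. We then obtain the front-door formula from the single unconditional independence that results. The proof uses neither the do-calculus nor the soundness of $d$-separation.

## 1 Introduction

A causal effect can sometimes be computed from observational data even though treatment and outcome share hidden causes. The front-door theorem [Pearl 1995a, Theorem 5.2] is the classical instance. It says that, if a mediator $Z$ meets certain graphical conditions relative to a treatment $X$ and an outcome $Y$, and if $P(x,z)>0$ throughout, then

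$$P(y \mid set(x)) = \sum_z P(z \mid x) \sum_{x'} P(y \mid x', z)\,P(x'). \tag{1}$$

Pearl derived Eq. (1) for the four-node diagram $X \to Z \to Y$, $X \leftarrow U \to Y$. The theorem, however, concerns arbitrary networks, in which latent variables may lie before, between and after the mediators. The proof for such networks in [Javidian & Valtorta 2018] applies the do-calculus five times, checking a $d$-separation in a different modified graph each time. The calculus, in turn, rests on the theorem that $d$-separation implies conditional independence.

The aim of this paper is to show that none of this apparatus is needed. We trace the causes of $X$, $Z$ and $Y$ backwards, stopping at $X$ when we start from $Z$, and at $Z$ when we start from $Y$. This gives three sets of nodes. Each graphical condition rules out one overlap, and the formula follows because functions of disjoint sets of independent disturbances are independent.

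Section 2 reviews the definitions. Section 3 contains the whole proof, followed by the statement of the theorem and an example. Section 4 relates the proof to earlier derivations.

## 2 Causal Networks and Interventions: A Review

A *causal network* is a finite directed acyclic graph in which each node $V$, observed or latent, obeys an equation

$$V = f_V(\mathbf{pa}_V, \epsilon_V). \tag{2}$$

Here $\mathbf{pa}_V$ are the parents of $V$, the functions $f_V$ are measurable, and the disturbances $\epsilon_V$ are mutually independent. We write $\epsilon_S$ for the disturbances of a set $S$ of nodes. The intervention $set(x)$, also written $do(x)$, replaces the equations of the nodes in $X$ by $X = x$ and changes nothing else.

A discrete network specified only by conditional probabilities is a special case. Take $\epsilon_V$ uniform on $[0,1]$, and let $f_V(\mathbf{pa}_V,\cdot)$ take the value $v$ on an interval of length $P(v \mid \mathbf{pa}_V)$. The joint distribution is then $\prod_V P(v \mid \mathbf{pa}_V)$, and $set(x)$ deletes the factors belonging to $X$ and fixes $X=x$. Thus Eq. (2) adds no assumption to the product-form definition of intervention.

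A *path* is a sequence of distinct nodes, each adjacent to the next; a single node counts as a directed path. A path *avoids* $S$ if none of its nodes, endpoints included, lies in $S$. A *back-door path from $S$ to $T$* begins with an arrow pointing into a node of $S$, does not return to $S$, and ends in $T$.

A *collider* is an interior node of a path at which two arrowheads meet. A path is *blocked by $S$* if it has an interior non-collider in $S$, or a collider that is outside $S$ and has no descendant in $S$. We need only one immediate consequence of this definition: a path that has no collider and avoids $S$ is not blocked by $S$.

## 3 Deriving the Front-door Formula

### 3.1 The conditions

Let $X$, $Y$ and $Z$ be disjoint sets of observed discrete variables. We assume that $P(x,z)>0$ for all $x$ and $z$, and that $Z$ meets the following criterion.

**Definition 3.1** (*front-door criterion*) $Z$ meets the front-door criterion relative to $(X,Y)$ if

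1. every directed path from $X$ to $Y$ contains a node of $Z$;
2. every back-door path from $X$ to $Z$ is blocked by the empty set;
3. every back-door path from $Z$ to $Y$ is blocked by $X$.

This is the standard form of the criterion [Pearl 1995b], stated for sets. The wording in [Pearl 1995a] excludes the back-door paths in conditions 2 and 3 altogether, so that version is covered as well.

### 3.2 Three sets of ancestors

Let

- $A$ be the set of nodes with a directed path to $X$;
- $B$ be the set of nodes with a directed path to $Z$ that avoids $X$;
- $C$ be the set of nodes with a directed path to $Y$ that avoids $Z$.

Thus $X \subseteq A$, $Z \subseteq B$ and $Y \subseteq C$. Neither $B$ nor $C$ contains a node of $X$: for $B$ this holds by definition, and for $C$ it is condition 1. The other two conditions give

$$B \cap A = \emptyset \qquad\text{and}\qquad B \cap C = \emptyset. \tag{3}$$

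Indeed, suppose some node $W$ lies in both $A$ and $B$. Choose $W$ and its two directed paths so that their total length is least. The paths then share only $W$, and the first meets $X$ only at its end, since otherwise we could start later or stop earlier. As $W \notin X$, they form a back-door path

$$X \leftarrow \cdots \leftarrow W \to \cdots \to Z,$$

whose right-hand part may have length zero. It has no collider, contrary to condition 2.

If $W$ lies in both $B$ and $C$, then $W \notin Z$, and the same minimal choice yields a back-door path

$$Z \leftarrow \cdots \leftarrow W \to \cdots \to Y.$$

This path has no collider, and it avoids $X$ because all its nodes lie in $B \cup C$. This contradicts condition 3, and proves Eq. (3).

### 3.3 Computing the effect

The parents of nodes in $A$ lie in $A$, those of nodes in $B$ lie in $B \cup X$, and those of nodes in $C$ lie in $C \cup Z$. Solving the equations of each set by substitution, parents before children, therefore gives

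$$X = f(\epsilon_A), \qquad Z = g(X, \epsilon_B), \qquad Y = h(Z, \epsilon_C). \tag{4}$$

The last two identities use only the equations of $B$ and $C$, none of which is replaced by $set(x)$. They therefore also hold after the intervention, with $x$ in place of $X$.

Abbreviate $Z_x = g(x,\epsilon_B)$ and $Y_z = h(z,\epsilon_C)$. By Eq. (3), $Z_x$ and the pair $(X,Y_z)$ are functions of disjoint sets of disturbances, so

$$Z_x \perp\!\!\!\perp (X, Y_z). \tag{5}$$

Without intervention, Eq. (4) shows that $\{X=x,\,Z=z,\,Y=y\}$ is the same event as $\{X=x,\,Z_x=z,\,Y_z=y\}$. Hence

$$P(x,z,y) = P(Z_x=z)\,P(X=x,\,Y_z=y). \tag{6}$$

Summing over $y$ identifies the first factor, and dividing by that factor identifies the second:

$$P(Z_x=z) = P(z \mid x), \qquad P(X=x,\,Y_z=y) = P(y \mid x,z)\,P(x). \tag{7}$$

Positivity permits the divisions, and Eq. (7) holds for all $x$, $y$ and $z$.

Under $set(x)$ the mediator equals $Z_x$, and when this value is $z$ the outcome equals $Y_z$. Eqs. (5) and (7) now give

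$$\begin{aligned} P(y \mid set(x)) &= \sum_z P(Z_x=z)\,P(Y_z=y) \\ &= \sum_z P(z \mid x) \sum_{x'} P(y \mid x',z)\,P(x'), \end{aligned} \tag{8}$$

which is Eq. (1). The right-hand side involves only the distribution of observed variables, which is what it means for the effect to be *identifiable*. We have proved the following.

**Theorem 3.2** (Pearl) *Let $X$, $Y$ and $Z$ be disjoint sets of observed discrete variables in a finite acyclic causal network with mutually independent disturbances. Suppose that $Z$ meets the front-door criterion relative to $(X,Y)$, and that $P(x,z)>0$ for all $x$ and $z$. Then the effect of $X$ on $Y$ is identifiable, and Eq. (1) holds for all $x$ and $y$.*

### 3.4 Example

Consider a hypothetical elaboration of Pearl's smoking example. Smoking ($X$) acts on lung cancer ($Y$) through two measured mediators, tar ($Z_1$) and inflammation ($Z_2$). The amount of smoke inhaled ($I$), the rate at which the lungs clear it ($L$), cell damage ($D$) and genotype ($G$) are latent. The arrows are

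$$X \to I \to Z_1 \to D \to Y, \qquad X \to Z_2 \to Y, \qquad Z_1 \leftarrow L \to Z_2,$$

together with arrows from $G$ to each of $X$, $D$ and $Y$. For $Z = \{Z_1,Z_2\}$ the three sets are

$$A = \{G, X\}, \qquad B = \{I, L, Z_1, Z_2\}, \qquad C = \{G, D, Y\}.$$

The sets $A$ and $C$ overlap in $G$. This overlap is the confounding of treatment and outcome, and the proof places no restriction on it. Adding an arrow $L \to D$ would instead put $L$ in $B \cap C$, and Section 3.2 would produce an offending path such as $Z_1 \leftarrow L \to D \to Y$.

The latent variables here cannot be merged into one prior cause $U$, since $I$ and $D$ are affected by the treatment. Their disturbances cause no such difficulty. With $U = \epsilon_{A \cup C}$, and with $\epsilon_B$ as the disturbance of $Z$, Eq. (4) is exactly Pearl's four-node model. The same reduction applies to every network that meets the criterion.

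## 4 Relation to Earlier Derivations

The closest earlier argument is the counterfactual treatment of the four-node model in [Pearl 2009, Section 7.3.2]. There Eq. (5) is read from that particular diagram and used to derive Eq. (1). The variables $Z_x$ and $Y_z$ are the potential responses of Rubin's model, and Eqs. (6)–(8) are a condensed form of that calculation. Obtaining counterfactual independencies from separate disturbances is also Pearl's idea, and tracing dependence to a common ancestor goes back to path analysis [Wright 1921].

The two-factor form of Eq. (6) has precedents too. It appears in the component factorization of [Tian & Pearl 2002], and in [Jacobs et al. 2019], whose general theorem starts from such a decomposition for a single treatment. Derivations on single-world intervention graphs [Richardson & Robins 2013], such as that of [Bartels 2026], are also short for a given diagram, but they obtain their independencies from $d$-separation.

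What is added here is the passage from the general criterion to the four-node model, Eqs. (3)–(4). To our knowledge the theorem has not been proved in this way before. In [Javidian & Valtorta 2018] the general case takes five separation checks, two rules of the do-calculus, and the soundness theorems behind those rules. Here it takes one shortest-path argument, used twice, and no outside theorem about graphical models. Larger graphs are also reduced to the standard setting in [Mao & Little 2025], but by grouping nodes, and the formula there is again derived by the do-calculus.

The criterion is sufficient for Eq. (1) but not necessary. Weaker sufficient conditions are established in [Wu & Robeva 2026], by latent projection and the do-calculus, and necessary and sufficient ones in [Freni et al. 2026]. Those results go beyond Pearl's theorem and are not reproved here.

## 5 Conclusions

Each front-door condition does one job. The first keeps $X$ out of $C$, so that the outcome's response to the mediator survives the intervention. The second keeps $B$ apart from $A$, and the third keeps $B$ apart from $C$. The observed distribution then splits into two factors, both of which can be recovered from it, and the front-door formula recombines them.
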